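# Universality of Scalar Second Order Polyhedral Discrete Inclusions under Arbitrarily Weak Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how complicated the optimal trajectory of a polyhedral discrete inclusion (*PDSI*) can be when there is one state variable and the order is two. The cost is $\sum\varepsilon^t x_t$, with any prescribed discount factor $0<\varepsilon<1$. We prove that every continuous piecewise affine self-map of a compact interval, and every Turing machine, is reproduced with constant slowdown by the unique optimal trajectories of such a problem. For one fixed rational inclusion, deciding the sign of the last optimal state is P-complete for a unary horizon and EXPTIME-complete for a binary horizon. For the same inclusion it is undecidable, given the initial data, whether the optimal value ever increases with the horizon. The main step converts a convex second order recurrence with periodic coefficients into one with constant coefficients, without adding a variable. For interval maps the hypotheses are sharp: unique optimal trajectories of scalar first order problems cannot reproduce a zigzag map, and without discounting, bounded trajectories that are optimal for all horizons cannot reproduce the tent map.

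*2020 Mathematics Subject Classification.* Primary 49K21; Secondary 90C05, 68Q17, 39A33.

*Keywords.* Polyhedral, Discrete inclusions, Euler-Lagrange, Turing machine, P-completeness.

## 1. Introduction

We study the following problem for a second order polyhedral discrete inclusion with scalar states $x_t\in\mathbb R$:

$$\text{minimize}\quad \sum_{t=2}^{T}\varepsilon^t x_t, \tag{1}$$

(*PD*) subject to

$$x_{t+2}\in F(x_t,x_{t+1}),\quad t=0,\dots,T-2,\qquad x_0=\theta_0,\quad x_1=\theta_1, \tag{2}$$

$$F(u,v)=\{w:\ P_0u+P_1v-Qw\le d\}. \tag{3}$$

Here $0<\varepsilon<1$, the columns $P_0,P_1,d\in\mathbb R^m$ have entries $\alpha_i,\beta_i,d_i$, and all entries of $Q$ equal $1$. Thus

$$F(u,v)=[g(u,v),\infty),\qquad g(u,v)=\max_{1\le i\le m}(\alpha_iu+\beta_iv-d_i).$$

We write $V_T$ for the optimal value and put $V_1=0$.

This is a special case of the $s$-th order problem of Demir Sağlam and Mahmudov [3], who characterize its solutions by Euler-Lagrange and transversality conditions. They illustrate these conditions on a scalar second order inclusion with a terminal cost [3, Example 5.1], which they solve step by step. The active constraints in their solution follow a simple pattern. Is such simplicity forced by having one variable, low order and convex constraints that do not depend on time? If not, at which order is it lost?

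For discounted linear costs it is lost completely at order two, however weak the discounting.

* For every $\varepsilon\in(0,1)$, the optimal trajectories of (*PD*), sampled at equally spaced times, can reproduce any continuous piecewise affine interval map (Theorem 4.2) and any Turing machine (Theorem 4.3).
* One fixed inclusion gives P-complete, EXPTIME-complete and undecidable questions (Corollary 4.4). With a terminal cost and no time-dependent data, order three suffices (Corollary 4.5).
* The statement about interval maps fails at order one and fails for $\varepsilon\ge1$ (Theorems 5.1 and 5.2).

The closest earlier work lies in three areas. In economic dynamics, Boldrin and Montrucchio [2] showed that every $C^2$ self-map of a compact convex set is an optimal policy of some concave problem. Their objective is nonlinear and is built from the map, and their discount factor must be small. Nishimura and Yano [10], [11] found chaotic unimodal optimal policies for discount factors close to one and in dynamic linear programming. Montrucchio and Sorger [8] bounded the entropy of an optimal policy in terms of the discount factor.

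In dynamical systems, Moore [9] and Koiran, Cosnard and Garzon [7] simulated Turing machines by piecewise affine maps of the plane. We use their coding of the tape. Their maps are not subject to any convexity requirement. For Bellman operators of Markov decision processes, which are both convex and monotone, point-to-point reachability in the plane is decidable [13].

In complexity theory, linear programming is P-hard [4], and polynomial time algorithms can be compiled into linear programs [1]. These constructions use variables for each gate or memory cell. In (*PD*) there is one variable per time step, each inequality involves three consecutive variables, and the coefficients are fixed. Reachability for linear control systems is undecidable with nonconvex control sets [5], and hardness results with a fixed number of integer variables are proved in [14]. On the other hand, the existence of an infinite real trajectory of a rational polyhedral inclusion is decidable [15]. We know of no earlier universality result for a scalar convex recurrence of order two.

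The difficulty is that a computation needs a program counter and two stacks, while only the two numbers $x_t,x_{t+1}$ are available. We store the counter as a vertex of a regular polygon and the data as a small displacement from that vertex. Convexity then confines the slopes of $g$ to cones that become narrower as the program becomes longer, and weak discounting restricts them further. We show that these restrictions cost only logarithmically many steps per instruction.

In Section 2 we use the Euler-Lagrange conditions to decide when the optimal trajectory follows the lower boundary of $F$. In Section 3 we carry out the polygon construction. In Section 4 we deduce the universality theorems, and in Section 5 we prove the two obstructions. Section 6 contains an example with six inequalities.

## 2. The Euler-Lagrange Conditions and The Lower Boundary of The Inclusion

A *polyhedral function* will mean a maximum of finitely many given affine functions. The gradients of these affine functions are its *slopes*. Piecewise affine maps always have finitely many pieces.

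**Theorem 2.1.** *Suppose that $0<\delta\le 1/4$ and*

$$|\varepsilon\beta_i|\le\delta,\qquad 4\delta-1\le\varepsilon^2\alpha_i\le\delta,\qquad i=1,\dots,m. \tag{4}$$

*Then for all $\theta_0,\theta_1$ and all $T\ge2$ the problem (PD) has exactly one optimal trajectory, and it satisfies*

$$\tilde x_{t+2}=g(\tilde x_t,\tilde x_{t+1}). \tag{5}$$

*In particular, $\tilde x_t$ does not depend on the horizon, and $V_T-V_{T-1}=\varepsilon^T\tilde x_T$.*

*Proof.* Define $\tilde x_t$ for all $t$ by the initial data and (5). Let $i(t)$ be an index attaining the maximum in $g(\tilde x_t,\tilde x_{t+1})$. Put $\mu_{T-1}=\mu_T=0$ and

$$\mu_t=1+\varepsilon\beta_{i(t+1)}\mu_{t+1}+\varepsilon^2\alpha_{i(t+2)}\mu_{t+2},\qquad t=T-2,\dots,0.$$

For $\lambda_t=\varepsilon^{t+2}\mu_t$ this is the adjoint equation of [3, Theorem 2.2], with the multiplier supported on row $i(t)$.

Let $\bar\mu=1/(1-2\delta)$. If $\mu_{t+1},\mu_{t+2}\in[0,\bar\mu]$, then (4) gives

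$$\delta\bar\mu=1-(1-3\delta)\bar\mu\le\mu_t\le1+2\delta\bar\mu=\bar\mu.$$

By backward induction, $\lambda_t>0$ for $0\le t\le T-2$.

For a feasible trajectory $x$ put $e_t=x_t-\tilde x_t$. Then

$$w_t:=e_{t+2}-\alpha_{i(t)}e_t-\beta_{i(t)}e_{t+1}\ge0.$$

Since $e_0=e_1=0$, we have

$$\sum_{t=0}^{T-2}\lambda_tw_t=\sum_{t=2}^{T}\big(\lambda_{t-2}-\beta_{i(t-1)}\lambda_{t-1}-\alpha_{i(t)}\lambda_t\big)e_t=\sum_{t=2}^T\varepsilon^te_t.$$

The left side is nonnegative. It vanishes only if all $w_t$ vanish, and then $e=0$. □

In Sections 3 and 4 we fix an arbitrary $\varepsilon\in(0,1)$ and put

$$\delta=\frac{1-\varepsilon^2}{5},\qquad \Omega=(-1-\delta,\ \delta)\times(-\delta,\ \delta).$$

If all slopes of $g$ lie in $\Omega$, then (4) holds, because $\varepsilon^2\alpha_i\ge-\varepsilon^2-\delta=4\delta-1$. It therefore suffices to construct recurrences (5) with slopes in $\Omega$.

## 3. Reduction of Periodic Convex Recurrences to Stationary Ones

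For a polyhedral function $h$ on $\mathbb R^2$ put

$$[h](u,v)=(v,h(u,v)).$$

For $\xi=(\alpha,\beta)$ we write $[\xi]$ for the linear map corresponding to $h=\alpha u+\beta v$. Its determinant is $-\alpha$.

A *program* is a composition $\Phi=[h_p]\circ\dots\circ[h_1]$ with polyhedral $h_k$, whose slopes are unrestricted. It is *rational* if all coefficients of the $h_k$ are rational. Iterating a program amounts to running a convex recurrence with periodic coefficients.

A *clock* is a real sequence $a_j$ of period $N$. We call $j$ the *phase* and put $z_j=(a_j,a_{j+1})$ and

$$U_j=\big\{\xi\in\mathbb R^2:\ a_{j+2}+\langle\xi,z_l-z_j\rangle<a_{l+2}\ \text{ for all } l\not\equiv j \pmod N\big\}. \tag{6}$$

These are the usual conditions for convex interpolation, in strict form.

**Lemma 3.1.** *Let $g_0,\dots,g_{N-1}$ be polyhedral functions such that the slopes of $g_j$ lie in $U_j$, and let $K\subset\mathbb R^2$ be compact. For all sufficiently small $\gamma>0$ the polyhedral function*

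$$g(z)=\max_{0\le j<N}\Big\{a_{j+2}+\gamma\,g_j\Big(\frac{z-z_j}{\gamma}\Big)\Big\} \tag{7}$$

*satisfies*

$$[g]^j(z_0+\gamma y)=z_j+\gamma\,\big([g_{j-1}]\circ\dots\circ[g_0]\big)(y),\qquad y\in K,\quad 1\le j\le N.$$

*The slopes of $g$ are those of the functions $g_j$.*

*Proof.* The $j$-th term in (7) is a maximum of functions $a_{j+2}+\langle\xi,z-z_j\rangle+\gamma c$, where $\xi$ is a slope of $g_j$ and $c$ does not depend on $\gamma$. This proves the last assertion.

Let $K'$ be a bounded set containing $K$ and its images under all the partial compositions. Evaluate (7) at $z=z_l+\gamma y$ with $y\in K'$. As $\gamma\to0$, the $l$-th term tends to $a_{l+2}$. By (6), every other term tends to a smaller number. The convergence is uniform on $K'$. Hence for small $\gamma$ the $l$-th term is the maximum, and

$$[g](z_l+\gamma y)=z_{l+1}+\gamma[g_l](y).$$

Induction on $l$ finishes the proof. □

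We now choose the clock. Let $N\equiv1\pmod 4$ be large, and put

$$\omega=\frac\pi2\Big(1-\frac1N\Big),\qquad a_j=\cos j\omega,\qquad \xi^0=(-1,\,2\cos\omega).$$

Then $e^{\mathrm i\omega}$ is a primitive $N$-th root of unity, $a_{j+2}=\langle\xi^0,z_j\rangle$, and $\xi^0\to(-1,0)$ as $N\to\infty$.

At phase $j$ we use the real-linear coordinates

$$E_j:\mathbb C\to\mathbb R^2,\qquad E_j\zeta=\big(\operatorname{Re}(\zeta e^{\mathrm ij\omega}),\ \operatorname{Re}(\zeta e^{\mathrm i(j+1)\omega})\big).$$

Each $E_j$ is $E_0$ composed with a rotation, and $E_0$ tends to the isometry $\zeta\mapsto(\operatorname{Re}\zeta,-\operatorname{Im}\zeta)$. So for large $N$ all $E_j$ have the same orientation and $\|E_j^{\pm1}\|\le2$. Also $[\xi^0]E_j=E_{j+1}$.

Define vectors $\nu_{j,\eta}\in\mathbb R^2$, of length at most $2$, by

$$\langle\nu_{j,\eta},E_j\zeta\rangle=\operatorname{Re}(\zeta e^{-\mathrm i\eta}).$$

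The points $E_j^{-1}z_l$ are the $N$-th roots of unity, and $E_j^{-1}z_j=1$. Therefore

$$\xi^0+\kappa\nu_{j,\eta}\in U_j\qquad\text{whenever }\kappa>0,\ |\eta|<\pi/N. \tag{8}$$

The next lemma shows that these narrow cones leave enough freedom.

**Lemma 3.2.** *There is a constant $C=C(\delta)$ such that the following holds for all large $N$. Let $M$ be a real $2\times2$ matrix with $\det M>0$ and $\|M^{\pm1}\|\le N^3$. For every phase $j$ and every integer $k\ge C\log N$ there are vectors $\xi_l\in U_l$, $j\le l<j+4k$, such that*

$$|\xi_l-(-1,0)|<\delta,\qquad [\xi_{j+4k-1}]\cdots[\xi_j]=M.$$

*Proof.* For $w\in\mathbb C$ let $\Gamma_\eta(w)$ be the real-linear map $\zeta\mapsto\zeta+\operatorname{Re}(\zeta e^{-\mathrm i\eta})\,w$. These are exactly the linear maps that fix the line $\operatorname{Re}(\zeta e^{-\mathrm i\eta})=0$ pointwise. They satisfy

$$\Gamma_\eta(w')\Gamma_\eta(w)=\Gamma_\eta\big(w+(1+\operatorname{Re}(we^{-\mathrm i\eta}))\,w'\big). \tag{9}$$

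A step with the slope (8) has this form in our coordinates:

$$E_{j+1}^{-1}\,[\xi^0+\kappa\nu_{j,\eta}]\,E_j=\Gamma_\eta(\kappa b_j),\qquad b_j=E_{j+1}^{-1}(0,1)=\frac{-\mathrm i\,e^{-\mathrm i(j+1)\omega}}{\sin\omega}. \tag{10}$$

We use only $\eta=0$ and $\eta=1/N$. Put $\sigma=\delta/40$, and call $\Gamma_\eta(w)$ a *small move* if $|w|\le\sigma/2$.

*Step 1. Any four consecutive phases can perform any small move.* Uniformly in $j$, we have $b_j+\dots+b_{j+3}=O(1/N)$, and the pair $b_j,b_{j+1}$ is asymptotically orthonormal. Expand $w-\sigma(b_j+\dots+b_{j+3})$ in this pair. For large $N$ both coefficients have modulus less than $\sigma$, so

$$w=\sum_{l=0}^3\sigma_lb_{j+l},\qquad 0<\sigma_l<2\sigma.$$

The partial sums $w_l=\sum_{l'<l}\sigma_{l'}b_{j+l'}$ have modulus less than $1/2$. Put

$$\kappa_l=\frac{\sigma_l}{1+\operatorname{Re}(w_le^{-\mathrm i\eta})}\in\Big(0,\frac{\delta}{10}\Big).$$

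By (9), the four maps $\Gamma_\eta(\kappa_lb_{j+l})$ compose to $\Gamma_\eta(w)$. The corresponding slopes belong to $U_{j+l}$ by (8). For large $N$ they are within $\delta$ of $(-1,0)$.

*Step 2. Large maps with the same fixed line.* Suppose that $\Gamma_\eta(w)$ has positive determinant, and that it and its inverse have norm at most $N^A$ for a fixed $A$. In the orthonormal coordinates given by the real and imaginary parts of $\zeta e^{-\mathrm i\eta}$, its matrix is

$$\begin{pmatrix}\Lambda&0\\ \mu&1\end{pmatrix}=\begin{pmatrix}\Lambda/R&0\\0&1\end{pmatrix}\begin{pmatrix}1&0\\ \mu/R&1\end{pmatrix}\begin{pmatrix}R&0\\0&1\end{pmatrix},\qquad R=1+\frac{2|\mu|}{\sigma},$$

where $N^{-A}\le\Lambda\le N^A$ and $|\mu|\le N^A$. The middle factor is a small move. Each diagonal factor is a product of $O(\log N)$ small moves, with a constant depending only on $A$ and $\delta$. (This is the familiar exponential distortion of translations in the affine group of the line.)

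*Step 3. General matrices.* We must produce $M'=E_{j+4k}^{-1}ME_j$. Write it in the coordinates

$$\big(\operatorname{Re}\zeta,\ \operatorname{Re}(\zeta e^{-\mathrm i/N})\big).$$

This change of coordinates has condition number $O(N)$. The resulting matrix has positive determinant, and it and its inverse have norm $O(N^4)$.

By the singular value decomposition, it is a product of a rotation, matrices $\operatorname{diag}(s_1,1)$ and $\operatorname{diag}(1,s_2)$ with $s_1,s_2>0$, and another rotation. A rotation through an angle of modulus at most $\pi/2$ is a product of three elementary shears with parameters of modulus at most $1$. Hence $M'$ is a product of at most $14$ factors, each of which fixes a coordinate axis pointwise.

As a map of $\zeta$, each factor is therefore some $\Gamma_0(w)$ or $\Gamma_{1/N}(w)$, and it satisfies the hypothesis of Step 2 with $A=6$. Thus $M'$ is a product of at most $C\log N$ small moves. The identity is also a small move, so we may use exactly $k$ of them. Step 1 and (10) complete the proof. □

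**Theorem 3.3.** *Let $\Phi$ be a program and let $K\subset\mathbb R^2$ be compact. There are a polyhedral function $g$ with all slopes in $\Omega$, an integer $N$, a number $\gamma>0$ and a point $z_0=(a_0,a_1)$ such that*

$$[g]^N(z_0+\gamma y)=z_0+\gamma\,\Phi(y),\qquad y\in K.$$

*For $0<j<N$ and $y\in K$, the first coordinate of $[g]^j(z_0+\gamma y)$ is less than $a_0$. If $\Phi$ is rational, then $g,\gamma,z_0$ can be chosen rational.*

*Proof.* Let $\Phi=[h_p]\circ\dots\circ[h_1]$, and use the clock above with $N$ large. Put $L=4+4\lceil C\log N\rceil$. Divide the phases $0,\dots,N-1$ into $p$ consecutive groups of length $L$ and a final group of length $N-pL$. We choose functions $g_j$ with slopes in $U_j\cap\Omega$ so that the $k$-th group composes to $[h_k]$ and the final group to the identity.

Let $j=(k-1)L$ be the first phase of the $k$-th group. Since $4\mid j$ and $j=O(\log N)$, we have $e^{\mathrm ij\omega}\to1$ and $\nu_{j,0}\to(1,0)$ as $N\to\infty$. So there is $\kappa\to1$ for which

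$$\xi^0+\kappa\nu_{j,0}=(0,\tau_k),\qquad \tau_k\to0.$$

By (8), the set $U_j$ contains a disc of radius $c/N$ about this point, where $c>0$ is an absolute constant. For large $N$, all slopes of

$$g_j(u,v)=\tau_kv+N^{-2}h_k(u,v)$$

therefore lie in $U_j\cap\Omega$. Moreover,

$$[g_j]=S_k\circ[h_k],\qquad S_k(u,v)=(u,\ \tau_ku+N^{-2}v).$$

At each of the next three phases $l$ use the linear function with slope $\xi^0+N^{-1}\nu_{l,0}\in U_l\cap\Omega$. The product $R_k$ of these three steps tends to a rotation. Hence $M=(R_kS_k)^{-1}$ satisfies the hypotheses of Lemma 3.2 for large $N$. Realize $M$ on the remaining $L-4$ phases of the group. The group then composes to $[h_k]$.

The final group has length congruent to $1$ modulo $4$, and its length exceeds $L$ when $N$ is large. At its first phase $l$ use the slope $\xi^0+N^{-1}\nu_{l,0}$, and undo this step on the other phases by Lemma 3.2. We have obtained

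$$[g_{N-1}]\circ\dots\circ[g_0]=\Phi.$$

Now apply Lemma 3.1. The assertion about first coordinates holds for small $\gamma$ because $a_j<a_0$ for $0<j<N$.

Suppose finally that $\Phi$ is rational, and keep $N$ fixed. The requirements that the slopes lie in $U_j\cap\Omega$ and that $a_j<a_0$ are finitely many strict inequalities in the slopes and the clock. They survive small perturbations. Replace the $a_j$, the $\tau_k$, and the slopes of all linear steps except the last two of each group by nearby rationals.

To keep the composition of a group unchanged, its last two steps must now have a prescribed rational product, which is close to their former product. We have

$$[(\alpha',\beta')]\,[(\alpha,\beta)]=\begin{pmatrix}\alpha&\beta\\ \alpha\beta'&\alpha'+\beta\beta'\end{pmatrix},$$

and $\alpha\ne0$ because $|\alpha+1|<\delta$. So the two slopes are rational functions of the product, continuous near its former value. They can therefore be chosen rational and admissible. Apply Lemma 3.1 to the perturbed clock with a rational $\gamma$. □

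## 4. Universality of Second Order PDSIs

**Lemma 4.1.** (a) *Let $h$ be polyhedral on $\mathbb R^2$, and let $\varphi:\mathbb R\to\mathbb R$ be continuous and piecewise affine. The maps sending $(u,v)$ to*

$$(v,u),\qquad(\pm h(u,v),v),\qquad(u,\pm h(u,v)),\qquad(u+\varphi(v),v),\qquad(u,v+\varphi(u))$$

*are programs.*

(b) *Let $I_1,\dots,I_n\subset[0,1]$ be pairwise disjoint compact intervals, and let $\psi_{kl}$ be affine functions on $\mathbb R^2$. There is a program $\Phi$ such that*

$$\Phi(u,v)=(v,\psi_{kl}(u,v))\quad\text{on }I_k\times I_l,\qquad 1\le k,l\le n.$$

*In both parts, rational data give rational programs.*

*Proof.* (a) The exchange of coordinates is $[u]$. Composing with it gives the maps $(h(u,v),v)$ and $(u,h(u,v))$. The choices $h=-u$ and $h=-v$ give the changes of sign. Write $\varphi=\varphi_1-\varphi_2$ with polyhedral $\varphi_1,\varphi_2$. The map $(u+\varphi(v),v)$ is obtained by replacing $u$ first with the convex function $u+\varphi_1(v)$ and then with the concave function $u-\varphi_2(v)$. The last map is treated symmetrically.

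(b) First apply $(u,v)\mapsto(u,v+\chi(u))$, where $\chi$ is continuous, piecewise affine and equal to $4k$ on $I_k$. The second coordinate now lies in $J_{kl}=I_l+4k$, and these intervals are pairwise disjoint.

Choose a point $c$ in each gap between consecutive intervals $J_{kl}$, and put $\rho(v)=\sum_c\max(v-c,0)$. Let $\rho_{kl}$ be the affine function that agrees with $\rho$ near $J_{kl}$. On $J_{kl}$ it is strictly larger than all the other $\rho_{k'l'}$. If $D$ is large, then on $I_k\times J_{kl}$ the maximum in

$$h(u,v)=\max_{k',l'}\big\{\psi_{k'l'}(u,v-4k')+D\rho_{k'l'}(v)\big\}$$

is attained at $(k,l)$. Replace the first coordinate with $h(u,v)$, and then subtract $D\rho(v)$ from it. It now equals the value of $\psi_{kl}$ at the original point.

It remains to remove $4k$ from the second coordinate. The second iterate of $v\mapsto|v-2|$ is the identity on $[0,2]$ and equals $v-4$ on $[4,\infty)$. So $2n$ applications of $v\mapsto|v-2|$ restore the original second coordinate. Finally, exchange the coordinates. □

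**Theorem 4.2.** *Let $0<\varepsilon<1$, and let $\varphi$ be a continuous piecewise affine self-map of a compact interval $I$. There are a mapping $F$ of the form (3), an integer $N$ and numbers $a_0,a_1$ and $\gamma>0$ with the following property. For every $y\in I$ and every horizon $T\ge2$, the problem (PD) with $\theta_0=a_0+\gamma y$, $\theta_1=a_1$ has a unique optimal trajectory, and*

$$\tilde x_{jN}=a_0+\gamma\,\varphi^j(y),\qquad 0\le jN\le T.$$

*These trajectories do not depend on $T$ and are uniformly bounded.*

*Proof.* Extend $\varphi$ to a continuous piecewise affine function on $\mathbb R$. The map $(u,v)\mapsto(u,v+\varphi(u))$ followed by $(u,v)\mapsto(v,0)$ is a program that sends $(y,0)$ to $(\varphi(y),0)$. Apply Theorem 3.3 with $K=I\times\{0\}$, and then Theorem 2.1. The state returns to the compact set $z_0+\gamma K$ every $N$ steps, which gives boundedness. □

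**Theorem 4.3.** *Let $0<\varepsilon<1$, and let $\mathcal M$ be a deterministic one-tape Turing machine. There are a rational mapping $F$ of the form (3) satisfying (4), an integer $N$, a rational $\theta_0$, and a map from input words to rationals $\theta_1$, computable in logarithmic space, such that the optimal trajectory of (PD) has the following properties.*

(i) *If $\mathcal M$ does not accept the word, then $\tilde x_t<0$ for all $t$.*

(ii) *If $\mathcal M$ accepts it after $k$ moves, then $\tilde x_{jN}>0$ for all $j\ge2k+1$.*

*Proof.* We adapt the coding of [7], [9]. We may assume that the initial state is not accepting and that the head starts on the blank cell immediately to the left of the input.

Keep the state and the scanned symbol in a finite control, and keep the two halves of the tape in two stacks. A move of $\mathcal M$ pushes a symbol onto one stack and pops the other. Perform it in two *steps*, the first on the left stack and the second on the right stack. A step reads the control and the top symbol of its stack, replaces that symbol by a word of length at most two, and updates the control. After halting, the steps change nothing. Number the control states $0,\dots,r-1$, where $r-1$ is the state entered on acceptance.

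Just before step $j=0,1,\dots$, let $q_{j+1}$ be the control state and let $S_j$ be the content of the stack treated in that step. Put $q_0=q_1$. Then $(q_{j+2},S_{j+2})$ is determined by $q_{j+1}$ and $S_j$.

Let the symbols be $0,\dots,b-1$, with $0$ the blank, and let $B\ge2b$ be a power of two. For a word $S=\sigma_1\sigma_2\dots$, read from the top of the stack, put $\langle S\rangle=\sum_l\sigma_lB^{-l}\in[0,1/2)$. Define

$$y_j=\frac{q_j+\langle S_j\rangle}{r}.$$

If $q_j=q$ and the top symbol of $S_j$ is $\sigma$, then $y_j$ lies in

$$I_{q,\sigma}=\frac1r\Big[q+\frac\sigma B,\ q+\frac{\sigma+1/2}{B}\Big].$$

These intervals are pairwise disjoint subsets of $[0,1]$. If step $j$ replaces $\sigma$ by the word $W$, then

$$\langle S_{j+2}\rangle=\langle W\rangle+B^{-|W|}\big(B(ry_j-q_j)-\sigma\big).$$

Thus $y_{j+2}$ is a rational affine function of $y_j$, whose coefficients are determined by the intervals containing $y_j$ and $y_{j+1}$. By Lemma 4.1(b) there is a rational program, independent of the input, with $\Phi(y_j,y_{j+1})=(y_{j+1},y_{j+2})$.

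Apply Theorem 3.3 with $K=[0,1]^2$. The solution of (5) that starts at $z_0+\gamma(y_0,y_1)$ equals $a_0+\gamma y_j$ at time $jN$, and is less than $a_0$ at all other times. Put $y^*=(r-5/4)/r>0$. Then $y_j>y^*$ if $q_j=r-1$, and $y_j<y^*$ otherwise.

Subtract $c=a_0+\gamma y^*$ from all states, that is, replace $g$ by $g(u+c,v+c)-c$. The slopes do not change, so Theorem 2.1 gives (i) and (ii). The number $\theta_0$ does not depend on the input. The number $\theta_1$ is a fixed rational affine function of $\langle S_1\rangle$, whose binary digits are read directly from the input. □

**Corollary 4.4.** *For every $\varepsilon\in(0,1)$ there are a fixed rational mapping $F$ of the form (3) and a fixed rational $\theta_0$ such that (PD) always has a unique optimal trajectory and the following statements hold.*

(a) *Given $\theta_1\in\mathbb Q$ in binary and $T$ in unary, deciding whether $\tilde x_T>0$ is P-complete under logarithmic space reductions.*

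(b) *With $T$ in binary, the same question is EXPTIME-complete under polynomial time reductions.*

(c) *Given $\theta_1\in\mathbb Q$, it is undecidable whether $\tilde x_T>0$ for some $T\ge2$.*

*In each statement, $\tilde x_T>0$ is equivalent to $V_T>V_{T-1}$.*

*Proof.* The number $\tilde x_T$ is computed by (5), and the bit length of $\tilde x_t$ is at most linear in $t$ and the length of $\theta_1$. This gives the upper bounds in (a) and (b).

For the lower bounds, take a machine that performs one of three tasks according to its first input symbol. It decides a P-complete language in polynomial time, decides an EXPTIME-complete language in exponential time, or accepts the halting set (see [6], [12]). Apply Theorem 4.3. In the first two cases use $T=N(2k+1)$, where $k$ is the polynomial or exponential time bound. The third case gives (c). The last assertion is part of Theorem 2.1. □

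The discount factor can be traded for one more order. This produces a terminal cost of the kind used in [3, Example 5.1].

**Corollary 4.5.** *There are a fixed scalar third order PDSI with rational coefficients and a rational $\varepsilon\in(0,1)$ with the following property. For the problem of minimizing the last state $X_{T+1}$ from prescribed rational $X_0,X_1,X_2$, the optimal trajectory is unique, and the three conclusions of Corollary 4.4 hold for the question whether $\varepsilon\tilde X_{T+1}>\tilde X_T$.*

*Proof.* Take a rational $\varepsilon$ in Corollary 4.4 and substitute $x_t=X_{t+1}-X_t/\varepsilon$. The inclusion (2) becomes

$$X_{t+3}\ge X_{t+2}/\varepsilon+g\big(X_{t+1}-X_t/\varepsilon,\ X_{t+2}-X_{t+1}/\varepsilon\big).$$

The quantity $\varepsilon^TX_{T+1}=X_0/\varepsilon+\sum_{t=0}^T\varepsilon^tx_t$ differs from (1) by a constant determined by the initial data. So the two problems are equivalent. □

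## 5. Necessity of The Second Order and of Discounting

Let $\varphi_Z$ be the *zigzag map* of $[0,3]$. It takes the values $0,2,1,3$ at the points $0,1,2,3$ and is affine between them.

**Theorem 5.1.** *Consider the scalar first order problem*

$$\text{minimize }\sum_{t=1}^Tf(x_t,t)\quad\text{subject to}\quad x_{t+1}\in F(x_t),\quad x_0=\theta,$$

*with any polyhedral mapping $F$ and any polyhedral functions $f(\cdot,t)$. Suppose that it has a unique optimal trajectory $\tilde x(\theta)$ for each $\theta\in[a,b]$, where $a<b$. If $N\le T$ and*

$$\tilde x_N(a)<\tilde x_N(\theta)<\tilde x_N(b)\qquad\text{for }a<\theta<b, \tag{11}$$

*then $\theta\mapsto\tilde x_N(\theta)$ is nondecreasing. In particular, this map cannot be $\varphi_Z$ up to an affine change of coordinate.*

*Proof.* The unique solution of a linear program depends continuously on its right-hand side, so $\tilde x(\theta)$ is continuous. By uniqueness, two optimal trajectories that meet coincide afterwards. By (11), for $t\le N$ and $a<\theta<b$ the three numbers $\tilde x_t(a),\tilde x_t(\theta),\tilde x_t(b)$ are therefore distinct. Continuity now shows that the range $I_t$ of $\tilde x_t(\cdot)$ is the interval with endpoints $\tilde x_t(a)$ and $\tilde x_t(b)$.

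For $t<N$ we thus have $\tilde x_{t+1}=\pi_t(\tilde x_t)$, where $\pi_t:I_t\to I_{t+1}$ maps the two endpoints onto the two endpoints. It suffices to show that each $\pi=\pi_t$ is monotone.

The optimal remaining cost from time $t+1$, including $f(\cdot,t+1)$, is a finite polyhedral function on $I_{t+1}$. Let $z^*$ minimize it there. By convexity and uniqueness, $\pi(y)$ is the point of $F(y)$ nearest to $z^*$. Consequently, within $I_t$,

$$\{\pi\le c\}=\{y:F(y)\cap(-\infty,c]\ne\emptyset\}\qquad(c\ge z^*),$$

$$\{\pi\ge c\}=\{y:F(y)\cap[c,\infty)\ne\emptyset\}\qquad(c\le z^*).$$

These sets are intervals, because the graph of $F$ is convex.

After reflecting $I_t=[y_-,y_+]$ if necessary, assume that $\pi$ takes its minimum at $y_-$ and its maximum at $y_+$. Suppose that $y<y'$ and $\pi(y)>\pi(y')$.

If $\pi(y)>z^*$, take $c=\max(z^*,\pi(y'))$. The interval $\{\pi\le c\}$ contains $y_-$ and $y'$ but not $y$. If $\pi(y)\le z^*$, the interval $\{\pi\ge\pi(y)\}$ contains $y$ and $y_+$ but not $y'$. Both cases are impossible. □

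The second obstruction is an elementary counterpart of the entropy bound in [8].

**Theorem 5.2.** *Consider a scalar PDSI of any order $s$ with the cost $\sum_{t=s}^T\varepsilon^tx_t$, where $\varepsilon>0$. Let the initial data depend affinely on $y\in[0,1]$. Suppose that there are trajectories $\tilde x_t(y)$, bounded uniformly in $t$ and $y$ and optimal for every horizon, such that*

$$\tilde x_{jN}(y)=c+\gamma\,\varphi^j(y),\qquad j\ge0,$$

*where $N\ge1$, $\gamma\neq0$ and $\varphi(y)=1-|2y-1|$. Then $\varepsilon^N\le1/2$. In particular, $\varepsilon<1$.*

*Proof.* The optimal value $V_T(y)$ is convex in $y$, and $|V_T|\le B_T:=D\sum_{t=0}^T\varepsilon^t$ for some constant $D$. Hence $V_T$ has Lipschitz constant at most $8B_T$ on $[1/4,3/4]$.

We have $\varepsilon^T\tilde x_T=V_T-V_{T-1}$, and the slopes of $\varphi^j$ are $\pm2^j$. So for all large $j$,

$$|\gamma|\,2^j\varepsilon^{jN}\le16B_{jN}.$$

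If $\varepsilon\ge1$, then $B_T\le D(T+1)\varepsilon^T$, which gives a contradiction. If $\varepsilon<1$, then $B_T$ is bounded, and so $2\varepsilon^N\le1$. □

Thus for the tent map the slowdown $N$ in Theorem 4.2 must tend to infinity as $\varepsilon\to1$.

## 6. Numerical Application

For a small discount factor a much shorter clock can be used. The following example has the clock $0,-100,0,100$ and reproduces the map that Theorem 5.1 excludes at order one.

**Example 6.1.** Consider (*PD*) with $\varepsilon=1/40$, $\theta_0=0$, $\theta_1=y-100$, $y\in[0,3]$, and

$$P_0=\begin{pmatrix}0\\0\\-3\\-1.5\\-1\\1\end{pmatrix},\qquad P_1=\begin{pmatrix}-8\\-5\\0\\0\\1\\1\end{pmatrix},\qquad d=\begin{pmatrix}800\\503\\200\\53\\100\\200\end{pmatrix}.$$

Condition (4) holds with $\delta=1/5$, so the optimal trajectory is given by (5). Writing $z_+=\max(z,0)$, we obtain

$$\tilde x_2=-8y+3(y-1)_+,\qquad \tilde x_3=100-3y+1.5(y-2)_+,$$

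$$\tilde x_4=5y-3(y-1)_++1.5(y-2)_+,\qquad \tilde x_5=\varphi_Z(y)-100.$$

Table 1 verifies that the rows used in these formulas attain the maximum in $g$.

| $t \bmod 4$ | range of $\tilde x_t$ | range of $\tilde x_{t+1}$ | rows used | range of $\tilde x_{t+2}$ | upper bound for the other rows |
|---|---|---|---|---|---|
| 0 | $[0,10.5]$ | $[-100,-97]$ | 1, 2 | $[-18,0]$ | $-53$ |
| 1 | $[-100,-97]$ | $[-18,0]$ | 3, 4 | $[92.5,100]$ | $0$ |
| 2 | $[-18,0]$ | $[92.5,100]$ | 5 | $[0,10.5]$ | $-26$ |
| 3 | $[92.5,100]$ | $[0,10.5]$ | 6 | $[-100,-97]$ | $-182$ |

Table 1: Ranges of the optimal trajectory and the maximizing rows.

Rows 1 and 2 do not involve $\tilde x_t$, and $\tilde x_4\in[0,10.5]$. The calculation therefore repeats with $\varphi_Z(y)$ in place of $y$. Hence $\tilde x_{4j+1}=\varphi_Z^j(y)-100$ whenever $4j+1\le T$.

## 7. Conclusions

One state variable, order two and any discount factor below one are enough for optimal trajectories of polyhedral inclusions to carry out arbitrary computations. The Euler-Lagrange conditions certify these trajectories through a positive multiplier at every step. Even so, no algorithm can predict from the initial data whether the trajectory will ever become positive. For the reproduction of interval maps, neither the order nor the condition on the discount factor can be improved, in the sense of Theorems 5.1 and 5.2.

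Three questions are not settled here. Theorem 5.1 does not exclude a simulation of Turing machines at order one by some other coding. For a purely terminal cost we have proved universality at order three, but not at order two. Finally, our construction relies on exact affine returns in discrete time, and it does not determine the least order at which scalar polyhedral differential inclusions might become universal.
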